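# Conditional hazard rate estimation when the hazard depletes its own risk set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax estimation of the conditional hazard rate of a right censored lifetime given $\tau$ continuous covariates is studied over a whole anisotropic Sobolev class, with no further restriction on the distribution of the lifetime. Censoring is conditionally independent. On the estimation region, the design density and the censoring survival function are only assumed to be bounded and bounded away from zero. Let $D$ be the sum of the reciprocal numbers of derivatives in the covariates. If $D\le2$, the minimax mean integrated squared error (MISE) has the classical polynomial rate. If $D>2$, its rate is $(\ln n)^{-4/(D-2)}$, even without censoring. One data-driven estimator attains both rates and performs dimension reduction. For the class with one derivative in each of $\tau\ge3$ covariates, the sharp constant is found and attained. It is determined by the capacity and the first Dirichlet eigenvalue of a ball, together with a frailty effect.

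*Keywords:* Adaptation; capacity; dimension reduction; frailty; natural nuisance function; sharp minimax

## 1. Introduction

Consider a lifetime $T$, a censoring time $C$ and a predictor $\mathbf X\in[0,1]^\tau$ with density $f$. We observe a sample of size $n$ from $(\mathbf X,V,\Delta):=(\mathbf X,\min(T,C),I(T\le C))$. The aim is to estimate the conditional hazard rate $h(t|\mathbf x)$ of $T$ on $R:=[0,1]\times[0,1]^\tau$ under the MISE criterion. Efromovich (2024) showed that this problem is governed by the *natural nuisance function*

$$p(t,\mathbf x):=f(\mathbf x)\,\mathbb P(C\ge t|\mathbf X=\mathbf x)\,e^{-H(t|\mathbf x)},\qquad H(t|\mathbf x):=\int_0^th(u|\mathbf x)du,\tag{1.1}$$

and by the *coefficient of difficulty* $d:=\int_Rh/p$.

The first two factors in (1.1) describe the experiment. The third is determined by the estimand, so an assumption about $p$ is also an assumption about $h$. This suggests a question. Suppose that the design and the censoring are harmless, and that all we know about $h$ is its Sobolev class. Can the hazard obstruct its own estimation by removing subjects from the risk set?

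Let us review related results. Local estimators of a conditional hazard were studied by McKeague and Utikal (1990) and Li and Doss (1995). Comte, Gaïffas and Guilloux (2011) obtained adaptive minimax rates over anisotropic Besov classes for one covariate, assuming that $h$ is bounded and $p$ is bounded away from zero. Munch et al. (2024) treat many covariates through log-hazards of bounded sectional variation, which are again bounded.

The closest work is Efromovich (2024). It gives the sharp constant for one covariate and the regression rate $n^{-2\alpha/(2\alpha+1)}$ for several, where $\alpha$ is the effective smoothness. The latter result requires $\tau$ derivatives of $p$ in each covariate, and Remark 2 of that paper concludes that the hazard must be at least as smooth. In our notation this means $D\le1$.

In other models, $L_2$-rates are known to deteriorate when a design density has a prescribed zero (Antoniadis, Pensky and Sapatinas, 2014) or when an estimated density is unbounded (Birgé, 2014). Here the missing data are created by the estimand, at a place and on a scale that depend on it. To our knowledge, the resulting minimax problem has not been studied.

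Under Assumptions 1 and 2 below, the answer depends on $D:=\sum_{k=1}^\tau1/\alpha_k$, where $\alpha_k$ is the number of derivatives in $x_k$.

1. If $D\le2$, the regression rate holds with no smoothness of the design or the censoring. This includes the critical case $D=2$, where $p$ need not be bounded away from zero.
2. If $D>2$, the minimax rate is $(\ln n)^{-4/(D-2)}$, whatever the smoothness in time.
3. If $\alpha_1=\dots=\alpha_\tau=1$ and $\tau\ge3$, the sharp constant is explicit and does not depend on the design or the censoring. For three covariates and a Sobolev class of power $Q$, the minimax MISE is $(1+o(1))\,3Q^3/(\pi\ln n)^4$.

Section 2 presents the rates and an adaptive estimator, and Section 3 the sharp constant. Proofs are in Section 4, examples in Section 5, and open problems in Section 6.

Throughout, $L:=\ln n$. Generic positive constants, which do not depend on $n$ or on the particular hazard in a class, are denoted by $w$. We write $\|\cdot\|$ for an $L_2$-norm, and $|\cdot|$ for the Lebesgue measure of a set, the cardinality of an index set or the Euclidean norm of a vector. The identity matrix is $\mathbf I$, and $\preceq$ is the usual order on symmetric matrices.

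## 2. Minimax rates and adaptive estimation

**Assumption 1.** *$T$ and $C$ are conditionally independent given $\mathbf X$.*

**Assumption 2.** *There are positive constants $c_*$ and $c^*$ such that $f(\mathbf x)\le c^*$ and $f(\mathbf x)\mathbb P(C\ge1|\mathbf X=\mathbf x)\ge c_*$ on $[0,1]^\tau$.*

Neither assumption restricts $h$. Both hold for a uniform design without censoring.

Set $\varphi_0:=1$, $\varphi_j(t):=2^{1/2}\cos(\pi jt)$, $\varphi_{\mathbf i}(\mathbf x):=\prod_k\varphi_{i_k}(x_k)$ and $\theta_{j\mathbf i}:=\int_Rh\varphi_j\varphi_{\mathbf i}$. Let $\alpha_0$ be a positive integer and let $\alpha_1,\dots,\alpha_\tau\in\{1,2,\dots,\infty\}$. The value $\alpha_k=\infty$ means that $h$ does not depend on $x_k$. Following Efromovich (2024), define for $Q>0$

$$\mathcal S:=\mathcal S(\vec\alpha,Q):=\Big\{h\ge0:\ \mathcal Q(h):=\sum_{j,\mathbf i}[(\pi j)^{2\alpha_0}+a_{\mathbf i}]\theta_{j\mathbf i}^2\le Q\Big\},\qquad a_{\mathbf i}:=1+\sum_{k=1}^\tau(\pi i_k)^{2\alpha_k}.\tag{2.1}$$

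By the Parseval identity,

$$\mathcal Q(h)=\|h\|^2+\|\partial_t^{\alpha_0}h\|^2+\sum_{k\ge1:\,\alpha_k<\infty}\|\partial_{x_k}^{\alpha_k}h\|^2,$$

where the derivatives are those of the even 2-periodic extension from $R$. For $\alpha_k=1$ this imposes no boundary condition in $x_k$. Values of $h$ for $t>1$ do not affect our estimators, and for the lower bounds we set them equal to 1.

Put $\alpha:=(\alpha_0^{-1}+D)^{-1}$ and

$$\mathcal R_n:=\inf_{\check h}\sup_{h\in\mathcal S}\mathbb E\|\check h-h\|^2,\qquad \Psi_n:=\begin{cases}n^{-2\alpha/(2\alpha+1)},&D\le2,\\ (\ln n)^{-4/(D-2)},&D>2.\end{cases}$$

The infimum is over oracle-estimators that know the data, the class, the design density and the censoring distribution.

**Theorem 1 (Oracle's lower bound).** *Let Assumptions 1 and 2 hold. Then $\liminf_n\mathcal R_n/\Psi_n>0$. Suppose in addition that $D>2$, and take any sequence of estimators and any positive $\Psi'_n=o(\Psi_n)$. Then the hazards whose MISE is $O(\Psi'_n)$ form a set of the first category in $\mathcal S$, equipped with the complete metric $\mathcal Q^{1/2}(h-h')$.*

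The second assertion shows that the slow rate is also present for fixed hazards, and that such hazards are dense in the class.

**Remark 1.** Under Assumption 2, the coefficient of difficulty is of the same order as $\int(e^{H(1|\mathbf x)}-1)d\mathbf x$. Lemma 1 and the hazards (4.1) below show that it is bounded over $\mathcal S$ exactly when $D\le2$. In the critical case this is exponential integrability of the type found by Trudinger (1967).

Now we construct an estimator. Instead of dividing by an estimate of $p$, we invert the Gram matrix of the risk set, as in the least squares method of Aalen (1980). For a finite set $\Lambda$ of indexes $\mathbf i$, set $\Phi:=(\varphi_{\mathbf i})_{\mathbf i\in\Lambda}$, $\Phi_l:=\Phi(\mathbf X_l)$, $Y_l(t):=I(V_l\ge t)$ and

$$\hat G(t):=n^{-1}\sum_{l=1}^nY_l(t)\Phi_l\Phi_l^\top,\qquad G(t):=\mathbb E\hat G(t)=\int\Phi\Phi^\top p(t,\mathbf x)d\mathbf x.$$

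Given a regularized inverse $W(t)$ of $\hat G(t)$, the Fourier estimator is

$$\hat\theta_{j\mathbf i}:=\sum_{l=1}^n\kappa_{lj\mathbf i},\qquad\kappa_{lj\mathbf i}:=n^{-1}\Delta_lI(V_l\le1)\varphi_j(V_l)[W(V_l)\Phi_l]_{\mathbf i}.\tag{2.2}$$

Introduce the dyadic blocks $B_k:=\{i:2^k\le1+i<2^{k+1}\}$, $k\ge0$. Let $\Lambda$ be the hyperbolic cross formed by all products $B_{k_1}\times\dots\times B_{k_\tau}$ with $2^{k_1+\dots+k_\tau}\le n^{1/2}$. To obtain $W(t)$, raise to $\lambda:=n^{-1/(8\tau)}$ all eigenvalues of $\hat G(t)$ that are smaller than $\lambda$, and invert the resulting matrix.

Let $B$ run over the blocks $B_{k_0}\times B_{k_1}\times\dots\times B_{k_\tau}$, with $2^{k_0}\le n^{1/3}$ and $k_1,\dots,k_\tau$ as above. A subscript $B$ denotes the corresponding subvector. Set

$$\hat h:=\sum_BI\big(|\hat\theta_B|^2>16\sigma_B^2\big)\sum_{(j,\mathbf i)\in B}\hat\theta_{j\mathbf i}\varphi_j\varphi_{\mathbf i},\qquad\sigma_B^2:=\frac{|B|}n+\sum_{l=1}^n|\kappa_{lB}|^2.\tag{2.3}$$

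Blockwise adaptation and hyperbolic crosses are standard tools; see Efromovich (1999) and Neumann (2000).

**Theorem 2 (Upper bound).** *Let Assumptions 1 and 2 hold. For every $\vec\alpha$ and $Q$, the data-driven estimator (2.3) satisfies*

$$\sup_{h\in\mathcal S(\vec\alpha,Q)}\mathbb E\|\hat h-h\|^2\le w\Psi_n.\tag{2.4}$$

Because $\alpha_k=\infty$ is allowed, (2.4) includes dimension reduction: irrelevant covariates contribute neither to $\alpha$ nor to $D$.

## 3. Sharp minimax for once differentiable hazards

In this section $\tau\ge3$ and $\alpha_1=\dots=\alpha_\tau=1$, so that $D=\tau$. Let $j_\tau$ be the first positive zero of the Bessel function $J_{\tau/2-1}$, and set

$$c_\tau:=\frac{2^{1-\tau}(\tau-2)\pi^{\tau/2}}{\Gamma(\tau/2)},\qquad K_\tau(Q):=\frac{(\tau-2)Q}{\tau j_\tau^2}\Big(\frac{\tau Q}{2c_\tau}\Big)^{2/(\tau-2)}.$$

Here $j_\tau^2$ is the first Dirichlet eigenvalue of the unit ball, and $2^\tau c_\tau$ is its capacity. With $\ell:=(2/\tau)\ln n$ we have

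$$K_\tau(Q)L^{-4/(\tau-2)}=\max_{0\le q\le Q}\ \frac{Q-q}{j_\tau^2}\Big(\frac q{c_\tau\ell^2}\Big)^{2/(\tau-2)},\tag{3.1}$$

and the maximum is attained at $q=2Q/\tau$.

The sharp estimator is a ridge version of (2.2). Set

$$s:=\lceil e^{\sqrt L}\rceil,\qquad\mu:=s^2n^{-2/\tau},\qquad\Lambda:=\{0,\dots,\lceil n^{1/\tau}\rceil-1\}^\tau,\qquad A:=\operatorname{diag}(1+\pi^2|\mathbf i|^2)_{\mathbf i\in\Lambda}.$$

Use (2.2) with $W(t):=(\hat G(t)+\mu A)^{-1}$, and define

$$\tilde h:=\sum_{j<s}\sum_{\mathbf i\in\Lambda}\hat\theta_{j\mathbf i}\varphi_j\varphi_{\mathbf i}.\tag{3.2}$$

This estimator does not use $\alpha_0$, $Q$ or the nuisance functions.

**Theorem 3 (Sharp minimax).** *Let Assumptions 1 and 2 hold, $\tau\ge3$ and $\alpha_1=\dots=\alpha_\tau=1$. Then for every $\alpha_0$ and $Q$,*

$$\lim_{n\to\infty}(\ln n)^{4/(\tau-2)}\mathcal R_n=\lim_{n\to\infty}(\ln n)^{4/(\tau-2)}\sup_{h\in\mathcal S}\mathbb E\|\tilde h-h\|^2=K_\tau(Q).\tag{3.3}$$

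Let us comment on the level $\ell$ in (3.1). The risk set becomes empty when the cumulative hazard reaches about $\ln n$. In the least favorable case, however, information is lost already at $(2/\tau)\ln n$, while about $n^{1-2/\tau}$ subjects are still at risk.

The reason is that the hazard can be changed on tiny scattered cells, of total volume slightly below $n^{-2/\tau}$, at a negligible Sobolev cost. Late survivors may come from those cells and need not represent their neighbors. This is the selection effect of frailty models (Vaupel, Manton and Stallard, 1979), although here all covariates are observed.

The two estimators can be combined. Let $\mathcal D$ be the event that the matrix $\hat G(1)$ used by $\hat h$ has an eigenvalue below $\lambda$. Set $\bar h:=\tilde h$ if $\mathcal D$ occurs and $\|\tilde h-\hat h\|^2>L^{-4/(\tau-2)}/\ln L$. Otherwise set $\bar h:=\hat h$.

**Corollary 1.** *Let Assumptions 1 and 2 hold and $\tau\ge3$. The estimator $\bar h$ satisfies (2.4) for every class (2.1), and it attains the constant in (3.3) when $\alpha_1=\dots=\alpha_\tau=1$.*

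## 4. Proofs

The following heuristic is a guide to the proofs. A part $q$ of the Sobolev power is spent on raising the cumulative hazard to $\ell$ over a set $\Omega$ of predictors. This costs $\ell^2$ times the capacity of $\Omega$. Afterwards the hazard on $\Omega$ is hidden, and the remaining power produces a squared error equal to $Q-q$ divided by the first Dirichlet eigenvalue of $\Omega$. The least favorable $\Omega$ is a ball centered at a corner of the cube, which gives (3.1).

For $g=\sum g_{\mathbf i}\varphi_{\mathbf i}$ set $\|g\|_*^2:=\sum a_{\mathbf i}g_{\mathbf i}^2$, and write $h_t:=h(t|\cdot)$. Every $h\in\mathcal S$ satisfies $\int_0^1\|h_t\|_*^2dt\le Q$ and $\|H(1|\cdot)\|_*^2\le Q$. We assume that $n$ is large and begin with three lemmas. The first is a classical Sobolev embedding.

**Lemma 1.** *Let $\|g\|_*\le1$ and $y>0$. If $D\le2$, then $|\{|g|>y\}|\le we^{-y^2/w}$. If $D>2$, then $|\{|g|>y\}|\le wy^{-2D/(D-2)}$ and $\int_\Omega g^2\le w|\Omega|^{2/D}$ for every measurable $\Omega$.*

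**Proof.** Since $1+i_k\le a_{\mathbf i}^{1/(2\alpha_k)}$, at most $b^{D/2}$ indexes satisfy $a_{\mathbf i}\le b$, for any $b\ge1$. Let $g_b$ be the partial Fourier sum over these indexes. Then $\|g-g_b\|^2\le1/b$, and the Cauchy–Schwarz inequality gives

$$\sup g_b^2\le2^\tau\sum_{a_{\mathbf i}\le b}a_{\mathbf i}^{-1}\le\begin{cases}w\ln(eb),&D\le2,\\ wb^{D/2-1},&D>2.\end{cases}$$

For large $y$, choose $b$ so that the right side equals $y^2/4$. Chebyshev's inequality yields $|\{|g|>y\}|\le4/(y^2b)$, which proves both tail bounds. For the last assertion take $b=|\Omega|^{-2/D}$. ∎

Part (a) of the next lemma bounds the variance of (2.2) without any bound on $h$. It is a matrix analogue of the identity $\int_0^1he^Hdt=e^{H(1)}-1$. Similar telescoping is familiar in stochastic regression (Lai and Wei, 1982).

**Lemma 2.** *Let $P\succeq0$ be deterministic, $F(t):=\hat G(t)+P$ and $t\le1$.*

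*(a) Almost surely, if $F(t)$ is invertible, then*
$$n^{-1}\sum_l\Delta_lI(V_l\le t)F(V_l)^{-1}\Phi_l\Phi_l^\top F(V_l)^{-1}\preceq2F(t)^{-1}.$$

*(b) If $\Sigma:=G(t)+P$ satisfies $\sup_{\mathbf x}\Phi^\top\Sigma^{-1}\Phi\le b$, then $F(t)\succeq\Sigma/2$ with probability at least $1-|\Lambda|e^{-n/(8b+8)}$.*

*(c) If $u=\int g\Phi$ and $c\ge0$, then $u^\top(G(1)+c\mathbf I)^{-1}u\le\int g^2/(p(1,\cdot)+c)$.*

**Proof.** (a) The uncensored times $t_1<\dots<t_m\le t$ are almost surely distinct. Let $u_k$ be the corresponding vectors $n^{-1/2}\Phi_l$, and put $F_k:=F(t_k)$. For $k<m$ we have $0\prec F_{k+1}\preceq F_k-u_ku_k^\top$. The Sherman–Morrison formula then gives

$$F_k^{-1}u_ku_k^\top F_k^{-1}\preceq(F_k-u_ku_k^\top)^{-1}-F_k^{-1}\preceq F_{k+1}^{-1}-F_k^{-1}.$$

These terms sum to at most $F_m^{-1}$. The term with $k=m$ is also at most $F_m^{-1}$, because $u_mu_m^\top\preceq F_m$. Finally, $F_m\succeq F(t)$.

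(b) We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Suppose that independent positive semidefinite $m\times m$ matrices have norms at most $c$ and that their expectations sum to $\mathbf I$. Then the smallest eigenvalue of their sum is at most $1/2$ with probability at most $me^{-1/(8c)}$. Apply this to $n^{-1}\Sigma^{-1/2}(Y_l(t)\Phi_l\Phi_l^\top+P)\Sigma^{-1/2}$ with $c=(b+1)/n$.

(c) The left side is the maximum of $\int[2gg'-(p(1,\cdot)+c)g'^2]$ over $g'$ in the span of $\Phi$. It remains to maximize the integrand pointwise. ∎

In the last lemma $\tau\ge3$ and $\alpha_1=\dots=\alpha_\tau=1$, so $\|\cdot\|_*$ is the norm of $H^1([0,1]^\tau)$. Let $\rho(b)$ be the radius of a ball of volume $2^\tau b$ in $\mathbb R^\tau$. This function is proportional to $b^{1/\tau}$ and hence subadditive.

**Lemma 3.** *Uniformly over $y>0$ and nonnegative $u\in H^1([0,1]^\tau)$, as $|\{u>0\}|\to0$,*

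$$\|u\|\le(1+o(1))\,j_\tau^{-1}\rho(|\{u>0\}|)\|u\|_*,\qquad c_\tau y^2\rho(|\{u\ge y\}|)^{\tau-2}\le(1+o(1))\|u\|_*^2.$$

**Proof.** We use the Faber–Krahn and isocapacitary inequalities (Pólya and Szegő, 1951). Let $g\in H^1(\mathbb R^\tau)$ have compact support. If $|\{g\ne0\}|\le2^\tau b$, then $\|\nabla g\|\ge j_\tau\|g\|/\rho(b)$. If $|\{g\ge y\}|\ge2^\tau b$, then $\|\nabla g\|^2\ge2^\tau c_\tau y^2\rho(b)^{\tau-2}$.

Extend $u$ evenly and 2-periodically. Fix $\eta>0$ and a smooth $0\le\chi\le1$ that is supported in $(-1,1)^\tau$ and equals 1 on a fraction $1-\eta$ of this cube. For a shift $\mathbf a$ put $g:=\chi\,u(\cdot+\mathbf a)$. Then $|\{g\ne0\}|\le2^\tau|\{u>0\}|$. Lemma 1 gives $\|u\|=o(1)\|u\|_*$, and therefore $\|\nabla g\|^2\le(1+o(1))2^\tau\|u\|_*^2$.

Averaging over a period shows that some shift gives $\|g\|^2\ge(1-\eta)2^\tau\|u\|^2$, and some shift gives $|\{g\ge y\}|\ge(1-\eta)2^\tau|\{u\ge y\}|$. Apply the two inequalities and let $\eta\to0$. ∎

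### Proof of Theorem 1

Variables with $\alpha_k=\infty$ are omitted from the constructions.

For $D\le2$ the argument is standard. Put $\varepsilon:=n^{-\alpha/(2\alpha+1)}$ and split $R$ into $m\asymp\varepsilon^{-1/\alpha}$ congruent boxes with sides of order $\varepsilon^{1/\alpha_k}$, $k=0,\dots,\tau$. Let $g_\nu$ be a fixed smooth bump rescaled to the $\nu$th box. For a small $c>0$, all functions $Q^{1/2}/2+c\varepsilon\sum_\nu\pm g_\nu$ belong to $\mathcal S$.

The Kullback–Leibler divergence between two samples is $n\int_R[h\ln(h/h')-h+h']p$. If the hazards differ in one sign, it is at most $wnc^2\varepsilon^2/m\le wc^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathcal R_n\ge\varepsilon^2/w$.

Now let $D>2$. Choose nonzero nonnegative $U,v\in C_c^\infty((0,1)^\tau)$ with $U=1$ on the support of $v$. Choose nonnegative $\psi_0\in C_c^\infty(0,1/2)$ and $\psi_1\in C_c^\infty(1/2,1)$ with unit integrals. Put $\varepsilon:=cL^{-2/(D-2)}$ and $\mathbf y:=(x_k\varepsilon^{-1/\alpha_k})_k$. For any anchor $h_*\in\mathcal S$ define

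$$h^{(m)}(t|\mathbf x):=h_*(t|\mathbf x)+2L[\psi_0(t)U(\mathbf y)+m\psi_1(t)v(\mathbf y)],\qquad m=0,1.\tag{4.1}$$

Rescaling gives

$$\mathcal Q(h^{(m)}-h_*)\le wL^2\varepsilon^{D-2}=wc^{D-2},\qquad\|h^{(1)}-h^{(0)}\|^2\asymp L^2\varepsilon^D=c^D\Psi_n.$$

Couple the two samples by using the same $\mathbf X_l$, the same $C_l$ and the same standard exponential variables $H(T_l|\mathbf X_l)$. The hazards differ only where the cumulative hazard is at least $2L$. Thus the samples coincide unless one of the exponential variables is at least $2L$, which has probability at most $1/n$. Every estimator therefore has MISE at least $(1-1/n)\|h^{(1)}-h^{(0)}\|^2/4$ at one of the two hazards. Taking $h_*=0$ and $c$ small proves the first assertion.

For the second assertion, note that the law of the sample depends continuously on $h$ in total variation. Hence the MISE is lower semicontinuous in $h$, and the sets

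$$\{h\in\mathcal S:\ \mathbb E\|\check h_n-h\|^2\le k\Psi_n'\ \text{ for all }n\ge k\},\qquad k=1,2,\dots,$$

are closed. Suppose that one of them has an interior point $h_*$. After multiplying $h_*$ by a number slightly below 1, we may assume $\mathcal Q(h_*)<Q$. For small $c$ this set then contains both hazards (4.1) for all large $n$, which is a contradiction. ∎

### Proof of Theorem 2

*Decomposition of the error.* Consider the filtration generated by all predictors and the observed history. The processes

$$M_l(t):=\Delta_lI(V_l\le t)-\int_0^tY_l(u)h(u|\mathbf X_l)du$$

are orthogonal martingales with $d\langle M_l\rangle=Y_l(t)h(t|\mathbf X_l)dt$; see Andersen et al. (1993). The matrix $W(t)$ is bounded and predictable.

Write $h_t=\Phi^\top\theta(t)+r_t$, where $\theta(t):=\int h_t\Phi$, and set $\|g\|_t^2:=n^{-1}\sum_lY_l(t)g^2(\mathbf X_l)$. Then $\hat\theta=\theta+\beta+\xi$, where

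$$\xi_{j\mathbf i}:=\int_0^1\varphi_j\,dZ_{\mathbf i},\qquad dZ:=n^{-1}W\sum_l\Phi_l\,dM_l,\qquad\beta_{j\mathbf i}:=\int_0^1\varphi_j(t)\beta_{\mathbf i}(t)dt,$$

$$\beta(t):=[W(t)\hat G(t)-\mathbf I]\theta(t)+W(t)n^{-1}\sum_lY_l(t)\Phi_lr_t(\mathbf X_l)=:\beta^{(1)}(t)+\beta^{(2)}(t).$$

The martingale isometry, Bessel's inequality and the relation $W\hat GW\preceq W$ give

$$\mathbb E|\xi|^2=\mathbb E\sum_l|\kappa_l|^2,\qquad|\beta|^2\le\int_0^1|\beta(t)|^2dt,\qquad|\beta^{(2)}(t)|^2\le\|W(t)\|_{\rm op}\|r_t\|_t^2.\tag{4.2}$$

If $\mathbf i\notin\Lambda$ and $a_{\mathbf i}<\infty$, then $a_{\mathbf i}^{D/2}\ge\prod_k(1+i_k)>n^{1/2}$. With $n^{-1/D}:=0$ for $D=0$, it follows that

$$\int_0^1\|r_t\|^2dt\le Qn^{-1/D},\qquad\mathbb E\int_0^1\|r_t\|_t^2dt\le c^*Qn^{-1/D}.\tag{4.3}$$

Consider a block and put $z:=\hat\theta_B-\theta_B$. If $|z|\le2\sigma_B$, the loss on the block is at most $36\min(|\theta_B|^2,\sigma_B^2)$, whether or not the block is kept. If $|z|>2\sigma_B$, the loss is at most $9|z|^2\le9(2|z|^2-4\sigma_B^2)$. Consequently

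$$\|\hat h-h\|^2\le36\Big[\sum_B\min(|\theta_B|^2,\sigma_B^2)+|\beta|^2+\sum_B(|\xi_B|^2-\sigma_B^2)_+\Big]+Qn^{-1/D}+Qn^{-2\alpha_0/3}.\tag{4.4}$$

There are $O(L^{1+\tau})$ blocks and at most $2n^{1/3}$ time frequencies, and $|\Lambda|\le wn^{1/2}L^\tau$.

*The case $D>2$.* Here $\tau\ge3$ and $D\le\tau$. Since $\|W\|_{\rm op}\le1/\lambda$, we have

$$\sum_B\sigma_B^2\le w\lambda^{-2}n^{-1/6}L^\tau\le wn^{-1/12}L^\tau.$$

By (4.2) and (4.3), all contributions to (4.4) other than that of $\beta^{(1)}$ have expectation $O(n^{-1/(16\tau)})$.

The term $\beta^{(1)}$ vanishes outside $\mathcal D$, and always $|\beta^{(1)}(t)|\le|\theta(t)|$. By Lemma 2(b), $\hat G(1)+\lambda\mathbf I\succeq(G(1)+\lambda\mathbf I)/2$ outside an event of probability at most $e^{-n^{1/3}}$. When this holds, use $(1-y/\lambda)_+^2\le\lambda/(y+\lambda)$ for $y\ge0$, the relation $\hat G(t)\succeq\hat G(1)$ and Lemma 2(c). They give

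$$|\beta^{(1)}(t)|^2\le\lambda\theta(t)^\top(\hat G(t)+\lambda\mathbf I)^{-1}\theta(t)\le2\int\frac{\lambda h_t^2}{p(1,\cdot)+\lambda}\le wn^{-1/(16\tau)}\|h_t\|^2+2\int_\Omega h_t^2,$$

where $\Omega:=\{\mathbf x:H(1|\mathbf x)>L/(16\tau)\}$. Lemma 1 yields $|\Omega|\le wL^{-2D/(D-2)}$, and then $\int_\Omega h_t^2\le w\Psi_n\|h_t\|_*^2$. Integrating over $t$, we obtain

$$\|\hat h-h\|^2\le w\Psi_nI(\mathcal D)+\mathcal N_1,\qquad\mathcal N_1\ge0,\qquad\mathbb E\mathcal N_1\le wn^{-1/(16\tau)}.\tag{4.5}$$

*The case $D\le2$.* By Lemma 1, $H(1|\mathbf x)\le w\sqrt L$ outside a set of measure $1/n$. A function $g$ of unit norm in the span of $\Phi$ satisfies $g^2\le2^\tau|\Lambda|=o(n)$. Therefore $\int g^2p(1,\cdot)\ge c_*e^{-w\sqrt L}/2$, and

$$\gamma:=2\|G(1)^{-1}\|_{\rm op}\le e^{w\sqrt L}.$$

By Lemma 2(b), the event $\mathcal E:=\{\hat G(1)\succeq G(1)/2\}$ has probability at least $1-e^{-n^{1/3}}$. Its complement is negligible because $\|\hat h\|\le n^w$.

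On $\mathcal E$ we have $W(t)=\hat G(t)^{-1}$, $\|W(t)\|_{\rm op}\le\gamma$ and $\beta^{(1)}=0$. Hence $\mathbb E\{|\beta|^2I(\mathcal E)\}\le w\gamma n^{-1/D}$. This is $o(\Psi_n)$, since

$$\frac1D\ge\frac2{2+D}>\frac{2\alpha}{2\alpha+1}.$$

The last two terms in (4.4) are also $O(\Psi_n)$.

Next, Lemmas 2(a), 2(c) and 1 show that on $\mathcal E$,

$$\sum_l\kappa_{lj\mathbf i}^2\le\frac4n[\hat G(1)^{-1}]_{\mathbf{ii}}\le\frac8n\int\frac{\varphi_{\mathbf i}^2}{p(1,\cdot)}\le\frac wn\int e^{H(1|\mathbf x)}d\mathbf x\le\frac wn.$$

Thus $\sigma_B^2\le w|B|/n$. Put $\varepsilon:=\Psi_n^{1/2}$. The blocks with $2^{k_\nu}\le\varepsilon^{-1/\alpha_\nu}$ for all $\nu=0,\dots,\tau$ have total size at most $w\varepsilon^{-1/\alpha}$. Over the remaining blocks, $\sum|\theta_B|^2\le Q\varepsilon^2$. So the first sum in (4.4) is $O(\Psi_n)$.

It remains to bound the last sum. In the definition of $Z$, multiply $W(t)$ by the predictable indicator of $\{\hat G(t)\succeq G(1)/2\}$. This changes nothing on $\mathcal E$. The modified martingale satisfies

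$$d\langle Z\rangle\preceq n^{-1}\gamma h^*(t)\mathbf I\,dt,\qquad h^*(t):=\max_lh(t|\mathbf X_l).$$

For a block $B=B_{k_0}\times B'$ put $k(t,u):=\sum_{j\in B_{k_0}}\varphi_j(t)\varphi_j(u)$. Integration by parts gives, on $\mathcal E$,

$$|\xi_B|^2-\sum_l|\kappa_{lB}|^2=\Xi_B:=2\sum_{\mathbf i\in B'}\int_0^1\int_{[0,t)}k(t,u)\,dZ_{\mathbf i}(u)\,dZ_{\mathbf i}(t).$$

Apply the martingale isometry twice, conditionally on the predictors, and use $\int k^2(t,u)du\le2|B_{k_0}|$. Then

$$\mathbb E\Xi_B^2\le4(\gamma/n)^2|B'|\,\mathbb E\iint k^2(t,u)h^*(t)h^*(u)\,du\,dt\le8(\gamma/n)^2|B|\,\mathbb E\int_0^1h^*(t)^2dt.$$

For every fixed $m\ge2$, Lemma 1 gives

$$\mathbb Eh^*(t)^2\le\Big(nc^*\int h_t^m\Big)^{2/m}\le wn^{2/m}\|h_t\|_*^2.$$

Because $(\Xi_B-|B|/n)_+\le n\Xi_B^2/(4|B|)$ and $m$ is arbitrary, the last sum in (4.4) contributes at most $n^{-1+o(1)}$. ∎

### Proof of the lower bound in Theorem 3

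*Step 1: target hazards.* Fix a small $\eta>0$ and an integer $J\ge2$. Define $\rho_0$ by $c_\tau\rho_0^{\tau-2}=2Q/\tau$, and choose $q'>0$ with

$$q'+(1+\eta)(1-\eta)^{-2}\,2Q/\tau<Q.\tag{4.6}$$

Set $U(\mathbf y):=(1-\eta)^{-1}[\min(1,(\rho_0/|\mathbf y|)^{\tau-2})-\eta]_+$. Let $v\ge0$ be the first Dirichlet eigenfunction of the ball $\{|\mathbf y|<\rho_0\}$, extended by zero. Both functions are Lipschitz and compactly supported, $0\le U\le1$, and $U=1$ on the support of $v$. With integrals over the positive orthant and a suitable normalization of $v$,

$$\int|\nabla U|^2\le(1-\eta)^{-2}\,2Q/\tau,\qquad\int|\nabla v|^2=q',\qquad\int v^2=q'\rho_0^2/j_\tau^2.$$

Take nonnegative $\psi_0,\dots,\psi_J\in C_c^\infty(0,1)$ with disjoint supports, the support of $\psi_0$ lying to the left of the others. Require $\int\psi_0=1$, $\int\psi_0^2\le1+\eta$, and $\int\psi_m^2=1$ for $m\ge1$. Put

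$$\ell':=(1+2\eta)\ell,\qquad\delta:=e^{-\ell'}=n^{-(2+4\eta)/\tau},\qquad\varepsilon:=\ell'^{-2/(\tau-2)}.$$

From now on $U$ and $v$ are evaluated at $\mathbf x/\varepsilon$. Define

$$h^{(m)}:=\ell'(\psi_0U+\psi_mv),\qquad m=1,\dots,J.$$

Since $\ell'^2\varepsilon^{\tau-2}=1$, the left side of (4.6) bounds $\|\nabla_{\mathbf x}h^{(m)}\|^2$. The other terms of $\mathcal Q(h^{(m)})$ are $O(\varepsilon^2)$, so $\limsup\mathcal Q(h^{(m)})<Q$. The functions $\ell'\psi_mv$ are orthogonal, and each has squared norm $b_n:=\varepsilon^2q'\rho_0^2/j_\tau^2$.

*Step 2: an affine family containing the targets.* For $z\in[0,1]^J$ put $\bar z:=\sum_mz_m$, and consider the convex set $\mathcal Z:=\{z:\delta\le\bar z\le1\}$. Set

$$\omega:=\frac{\bar z-\delta}{1-\delta},\qquad S_0:=\exp\Big(-\ell'U\int_0^t\psi_0\Big),\qquad E_m:=\exp\Big(-\ell'v\int_0^t\psi_m\Big).$$

For $t\le1$ define the conditional survival function

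$$S_z:=[(1-\omega)S_0+\omega]\,\frac{\sum_mz_mE_m}{\bar z}=(1-\omega)S_0+\omega+\sum_mz_m(E_m-1).\tag{4.7}$$

The second equality is clear if all $E_m=1$. Otherwise $S_0=\delta$, and the bracket equals $\bar z$. Thus $S_z$ is affine in $z$, and this remains true for $t>1$, where the hazard is 1. On $R$ its hazard is

$$h_z=\ell'\psi_0U\,\frac{(1-\omega)S_0}{(1-\omega)S_0+\omega}+\ell'v\,\frac{\sum_m\psi_mz_mE_m}{\sum_mz_mE_m}\ge0.\tag{4.8}$$

If $\mathbf e_m$ is the $m$th coordinate vector, then $z=\delta\mathbf e_m$ gives $h_z=h^{(m)}$.

*Step 3: priors with matching moments.* Moment matching in minimax lower bounds appears in Lepski, Nemirovski and Spokoiny (1999). Shen et al. (2020) combine it with sparsely occupied cells of a random design.

Fix an integer $k>1/\eta$. Let $\pi_*$ be the uniform distribution on $[1/(2J),1/J]^J\subset\mathcal Z$. Let $\mathcal K$ be the reproducing kernel, in $L_2(\pi_*)$, of the polynomials of degree at most $k$. There is a constant $c$ such that $|\mathcal K(\delta\mathbf e_m,\cdot)-\mathcal K(0,\cdot)|\le c\delta$ on the support of $\pi_*$, for all $m$. Hence

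$$\pi_m:=(1+c\delta)^{-1}\Big\{\text{unit mass at }\delta\mathbf e_m+\big[c\delta-\mathcal K(\delta\mathbf e_m,\cdot)+\mathcal K(0,\cdot)\big]\pi_*\Big\}$$

is a nonnegative measure on $\mathcal Z$. For any polynomial $g$ of degree at most $k$,

$$\int g\,d\pi_m=(1+c\delta)^{-1}\Big[g(0)+c\delta\int g\,d\pi_*\Big].$$

So the $\pi_m$ are probability measures with common moments up to order $k$, and $\pi_m\{\delta\mathbf e_m\}\ge1-c\delta$.

Set $N:=\lceil n^{(1+\eta)/\tau}\rceil$, $\chi_*(y):=e^{-1/y}I(y>0)$ and

$$\chi(y):=\frac{\chi_*(1-|y|)}{\chi_*(1-|y|)+\chi_*(|y|)},\qquad\chi_{\mathbf c}(\mathbf x):=\prod_{i=1}^\tau\chi(Nx_i-c_i),\qquad\mathbf c\in\{0,\dots,N\}^\tau.$$

The functions $\chi_{\mathbf c}$ form a partition of unity on $[0,1]^\tau$, and at most $2^\tau$ of them are nonzero at any point. Under the $m$th prior, draw independent $\zeta_{\mathbf c}\sim\pi_m$ and use the hazard (4.8) with $z=z(\mathbf x):=\sum_{\mathbf c}\zeta_{\mathbf c}\chi_{\mathbf c}(\mathbf x)$.

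*Step 4: the priors cannot be distinguished.* The probability that the support of some $\chi_{\mathbf c}$ contains more than $k$ predictors is at most

$$wN^\tau(nN^{-\tau})^{k+1}\le wn^{1-\eta k}=o(1).$$

Outside this event, (4.7) shows that $\prod_lS_{z(\mathbf X_l)}(t_l|\mathbf X_l)$ is a polynomial of degree at most $k$ in each $\zeta_{\mathbf c}$. Its prior expectation therefore does not depend on $m$. The design and the censoring are the same for all $m$, so the $J$ mixture laws of the data are within $o(1)$ of each other in total variation.

*Step 5: the priors concentrate near the targets.* Both fractions in (4.8) are built from weights of the form $F_i/\sum_{i'}F_{i'}$, with $F_i\ge0$. Each $F_i$ satisfies $\partial_tF_i=-b_iF_i$, where $b_i$ and its time derivatives are $O(L)$. Repeated differentiation gives $|h_z|+|\partial_t^{\alpha_0}h_z|\le wL^{\alpha_0+1}$. Also, $h_z$ vanishes on $R$ near $t=0$ and $t=1$.

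For every fixed $\nu\in(0,1)$ we have $|\chi'|\le w\chi^{1-\nu}$. It follows that

$$|\nabla\omega|\le wN\omega^{1-\nu},\qquad E_m|\nabla z_m|\le wN(z_mE_m)^{1-\nu}.$$

The gradients of $\ln S_0$ and $\ln E_m$ are $O(L/\varepsilon)$. Consequently the gradient of either fraction in (4.8) is at most $w(NF^{-\nu}+L/\varepsilon)$, where $F$ is its denominator. Both denominators exceed a fixed negative power of $n$. As $\nu$ is arbitrary, $\sup|\nabla_{\mathbf x}h_z|\le Nn^{o(1)}$ uniformly in the $\zeta_{\mathbf c}$.

Under the $m$th prior, $h_z=h^{(m)}$ outside the supports of those $\chi_{\mathbf c}$ for which $\zeta_{\mathbf c}\ne\delta\mathbf e_m$. The union of these supports has expected measure $O(\delta)$. Hence

$$\mathbb E\,\mathcal Q(h_z-h^{(m)})\le\delta N^2n^{o(1)}=n^{-2\eta/\tau+o(1)}.$$

Condition the $m$th prior on the event $\mathcal Q(h_z-h^{(m)})\le n^{-\eta/\tau}$, whose probability tends to 1. The conditioned priors are supported in $\mathcal S$. Their mixture laws, whose expectations we denote by $\mathbb E_m$, remain within $o(1)$ of each other.

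*Step 6: the Bayes risk.* For any estimator $\check h$, let $\check h'$ be its projection on the convex hull of $h^{(1)},\dots,h^{(J)}$. By Step 5,

$$\Big(\sup_{h\in\mathcal S}\mathbb E\|\check h-h\|^2\Big)^{1/2}+n^{-\eta/(2\tau)}\ge\Big(J^{-1}\sum_m\mathbb E_m\|\check h'-h^{(m)}\|^2\Big)^{1/2}.$$

The losses on the right are at most $2b_n$. Replacing every $\mathbb E_m$ by $\mathbb E_1$ thus changes their average by $o(b_n)$. By orthogonality, $J^{-1}\sum_m\|g-h^{(m)}\|^2\ge(1-1/J)b_n$ for every $g$. We conclude that $\mathcal R_n\ge(1-1/J-o(1))b_n$.

Finally let $J\to\infty$, $\eta\to0$ and $q'\to Q-2Q/\tau$, and use (3.1). ∎

### Proof of the upper bound in Theorem 3

We keep the notation $r_t$, $\|\cdot\|_t$ and $\xi$, now for the $\Lambda$ and $W$ of (3.2).

*Step 1: removing the noise.* Since $\operatorname{tr}A^{-1}\le wn^{1-2/\tau}$, we have $\operatorname{tr}(\mu A)^{-1}\le wn/s^2$. Lemma 2(a) gives

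$$\mathbb E|\xi|^2=\mathbb E\sum_l|\kappa_l|^2\le4sn^{-1}\operatorname{tr}(\mu A)^{-1}\le w/s.$$

Let $g_t$ minimize $\|h_t-g\|_t^2+\mu\|g\|_*^2$ over the span of $\Phi$. Its coefficient vector is $W(t)n^{-1}\sum_lY_l(t)\Phi_lh_t(\mathbf X_l)$. Apart from $\xi$, the estimator $\tilde h$ is therefore the projection of $g$ on the time frequencies $j<s$. With $e_t:=h_t-r_t-g_t$,

$$\|\tilde h-h\|\le\|e\|+\|r\|+Q^{1/2}/s+|\xi|,\qquad\|r_t\|^2\le n^{-2/\tau}\|h_t\|_*^2.\tag{4.9}$$

Expand the quadratic criterion around its minimizer and evaluate it at $h_t-r_t$. This gives a version of the hypercircle inequality of optimal recovery,

$$\mu^{-1}\|e_t\|_t^2+\|e_t\|_*^2+\|g_t\|_*^2\le\|h_t\|_*^2+z_t,\qquad z_t:=\mu^{-1}\|r_t\|_t^2.\tag{4.10}$$

Note that $\mathbb Ez_t\le c^*s^{-2}\|h_t\|_*^2$.

*Step 2: the visible region.* Set $\ell_0:=\ell-4\ln s=(1+o(1))\ell$ and $R_0:=\{(t,\mathbf x):H(t|\mathbf x)\le\ell_0\}$. On $R_0$ we have $p\ge c_*s^2\mu$.

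For a fixed $t$, apply Lemma 2(b) with $P=\mu A$ and $b=wn/s^2$. Together with (4.10), it shows that outside an event of probability at most $wne^{-s^2/w}\le s^{-2}$,

$$\int e_t^2\,p(t,\cdot)\le2(\|e_t\|_t^2+\mu\|e_t\|_*^2)\le2\mu(\|h_t\|_*^2+z_t).$$

On the exceptional event we use $\|e_t\|^2\le\|h_t\|_*^2+z_t$. Taking expectations and integrating over $t$ gives $\mathbb E\int_{R_0}e^2\le w/s^2$. Hence the event

$$\mathcal E':=\Big\{\int_0^1z_t\,dt+\int_{R_0}e^2\le1/s\Big\}$$

has probability at least $1-w/s$. By (4.10), its complement contributes $O(1/s)$ to $\mathbb E\|e\|^2$.

For the next two steps assume that $\mathcal E'$ occurs. Put

$$q:=\int_0^1\|g_t\|_*^2dt,\qquad\Omega:=\{\mathbf x:H(1|\mathbf x)>\ell_0\}.$$

Then $|\Omega|\le Q/\ell_0^2$, and (4.10) gives $\int_0^1\|e_t\|_*^2dt\le Q+s^{-1}-q$.

*Step 3: the error in the hidden region.* Set $y_t:=s^{1/4}(\int_{\Omega^c}e_t^2)^{1/2}$. Since $[0,1]\times\Omega^c\subset R_0$, we have $\int y_t^2dt\le s^{-1/2}$. The function $(|e_t|-y_t)_+$ is positive on a set of measure at most $|\Omega|+s^{-1/2}$, and its $H^1$-norm is at most $\|e_t\|_*$. By Lemma 3,

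$$\|e_t\|\le(1+o(1))j_\tau^{-1}\rho(|\Omega|+s^{-1/2})\|e_t\|_*+y_t.$$

Combining this with (4.9) and Step 2, we get

$$\|\tilde h-h\|\le(1+o(1))j_\tau^{-1}\rho(|\Omega|)(Q+s^{-1}-q)_+^{1/2}I(\mathcal E')+\mathcal N_2,\qquad\mathbb E\mathcal N_2^2\le ws^{-1/\tau}.\tag{4.11}$$

*Step 4: the size of the hidden region.* Set $U:=\int_0^1|g_t|dt$. Minkowski's inequality gives $\|U\|_*^2\le q$. For $\mathbf x\in\Omega$, the integral of $h$ over $\{t:(t,\mathbf x)\in R_0\}$ equals $\ell_0$. Therefore $U\ge\ell_0-1$ on $\Omega$, except on a set of measure at most $\int_{R_0}(h-g)^2\le w/s$.

The function $(U-\sqrt L)_+$ is positive on a set of measure at most $(Q+1)/L$. Apply the second inequality of Lemma 3 to it, with $y=\ell_0-1-\sqrt L$. This yields

$$\rho(|\Omega|)\le(1+o(1))\Big(\frac q{c_\tau\ell^2}\Big)^{1/(\tau-2)}+ws^{-1/\tau}.$$

Substitute this bound in (4.11) and maximize over $q$ using (3.1), with $Q+s^{-1}$ in place of $Q$. All $o(1)$ terms are deterministic and uniform over $\mathcal S$. The remainders are negligible because $s$ grows faster than any power of $L$. ∎

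### Proof of Corollary 1

Put $\epsilon_n^2:=L^{-4/(\tau-2)}/\ln L$.

If $D=\tau$, use

$$\|\bar h-h\|\le\|\tilde h-h\|+\epsilon_n+\|\hat h-h\|I(\mathcal D^c).$$

The claim follows from Theorem 3 and (4.5).

If $D\le2$, then $\mathcal D\subset\mathcal E^c$. This event is negligible because $\|\tilde h\|\le n^w$.

If $2<D<\tau$, the class is contained in the class of Theorem 3, so (4.11) applies. Lemma 1 gives $\rho(|\Omega|)^2\le wL^{-4D/(\tau(D-2))}=o(\epsilon_n^2)$, and also $\Psi_n=o(\epsilon_n^2)$. By (4.5), (4.11) and Markov's inequality, the probability that $\|\tilde h-\hat h\|>\epsilon_n$ vanishes faster than any power of $1/L$. By (4.11), so does the contribution of this event to $\mathbb E\|\tilde h-h\|^2$. Outside it, $\bar h=\hat h$. ∎

## 5. Examples

The following are special cases of the theorems, under Assumptions 1 and 2.

**Example 1.** Let the hazard have one derivative in time and in each covariate. The minimax rates for one and two covariates are $n^{-1/2}$ and $n^{-2/5}$. For three covariates, $j_3=\pi$ and $c_3=\pi/2$. For four, $j_4\approx3.832$ and $c_4=\pi^2/4$. Accordingly,

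$$\mathcal R_n\sim\frac{3Q^3}{(\pi\ln n)^4}\quad(\tau=3),\qquad\mathcal R_n\sim\frac{4Q^2}{(\pi j_4\ln n)^2}\quad(\tau=4).$$

For $\tau=3$, using the level $\ln n$ in (3.1) in place of $\ell$ would understate the risk by the factor $81/16$.

**Example 2.** Let the hazard have two derivatives in every variable. Four covariates give the rate $n^{-4/9}$, and five give $(\ln n)^{-8}$.

**Example 3.** Let $\vec\alpha=(1,1,1,m)$. For every finite $m$ the rate is $(\ln n)^{-4m}$. If the third covariate is irrelevant, the estimator (2.3) attains $n^{-2/5}$ without being told so. Dimension reduction here turns a logarithmic rate into a polynomial one.

## 6. Conclusion and possible future research

Under Assumptions 1 and 2, the survival factor in the natural nuisance function can be left unrestricted, with no loss in rate, exactly when $D\le2$. For $D>2$, hazards of height $O(\ln n)$ on a small set of predictors already force a logarithmic rate. In that range, a polynomial rate requires an additional restriction on the estimand, and the customary bounds on $h$ and $p$ cannot simply be dropped.

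Several problems remain open. For $D>2$ we have obtained the sharp constant only for one derivative in each covariate. With higher derivatives, truncation and symmetrization are unavailable, and the constraint $h\ge0$ may affect the constant. For $D\le2$ our results concern rates only. The tuning sequences were chosen for asymptotic analysis, and their behavior in small samples has not been studied.

## References

Aalen, O. (1980). A model for nonparametric regression analysis of counting processes. *Lecture Notes in Statistics* **2** 1–25. New York: Springer.

Andersen, P.K., Borgan, Ø., Gill, R.D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* New York: Springer.

Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.* **18** 1–41.

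Birgé, L. (2014). Model selection for density estimation with $\mathbb L_2$-loss. *Probab. Theory Related Fields* **158** 533–574.

Comte, F., Gaïffas, S. and Guilloux, A. (2011). Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Ann. Inst. Henri Poincaré Probab. Stat.* **47** 1171–1196.

Efromovich, S. (1999). *Nonparametric Curve Estimation: Methods, Theory and Applications.* New York: Springer.

Efromovich, S. (2024). Conditional hazard rate estimation for right censored data. *Bernoulli* **30** 2423–2449.

Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10** 154–166.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

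Li, G. and Doss, H. (1995). An approach to nonparametric regression for life history data using local linear fitting. *Ann. Statist.* **23** 787–823.

McKeague, I. and Utikal, K. (1990). Inference for a nonlinear counting process regression model. *Ann. Statist.* **18** 1172–1187.

Munch, A., Gerds, T.A., van der Laan, M.J. and Rytgaard, H.C.W. (2024). Estimating conditional hazard functions and densities with the highly-adaptive lasso. arXiv:2404.11083.

Neumann, M.H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. *Statist. Sinica* **10** 399–431.

Pólya, G. and Szegő, G. (1951). *Isoperimetric Inequalities in Mathematical Physics.* Princeton: Princeton Univ. Press.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

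Trudinger, N.S. (1967). On imbeddings into Orlicz spaces and some applications. *J. Math. Mech.* **17** 473–483.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* New York: Springer.

Vaupel, J.W., Manton, K.G. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. *Demography* **16** 439–454.
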